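# A Short Convergence Proof for Regularized Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main convergence theorem of Piat, Fadili, Jurie and Da Veiga. Their theorem concerns projected stochastic gradient descent for a nonconvex-nonconcave robust objective, with the inner maximum replaced by a sampled log-sum-exp. It asserts that, almost surely, the objective values converge and all cluster points are critical. We show that it suffices to approximate the values of the objective. One descent inequality for its Moreau envelope then reduces the theorem to an argument on real sequences. Gibbs measures, limits of subgradients, differential inclusions and stratifications are not needed. The proof avoids a uniform gradient estimate that is used in the original argument and is false in general. It also removes the exponential coupling between the smoothing parameter and the sample size.

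**Keywords** Robust optimization, Smoothing, Moreau envelope, O-minimal structures, SGD.

## 1 Introduction

A robust model is trained by minimizing its worst loss over a set of perturbations of the data. For neural networks this worst loss is out of computational reach, and it is commonly estimated by local ascent [2]. Piat, Fadili, Jurie and Da Veiga [1] proposed instead to sample perturbations at random and to average the corresponding gradients with softmax weights. Their main result, [1, Theorem 5.5], says that this scheme approaches the critical points of the exact robust objective, with no convexity or concavity of the loss. Our purpose is to prove this result directly from textbook facts.

### 1.1 Problem statement

Consider data $z_1,\dots,z_M\in\mathbb R^m$, a loss $\mathcal L$, a perturbation set $\mathcal C\subset\mathbb R^m$ and a parameter set $\Xi\subset\mathbb R^p$. Writing $\ell_i(\theta,u)=\mathcal L(\theta,z_i+u)$, the problem is

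$$\min_{\theta\in\Xi}\Big\{G(\theta)\overset{\rm def}{=}\frac1M\sum_{i=1}^M g_i(\theta)\Big\},\qquad g_i(\theta)\overset{\rm def}{=}\max_{u\in\mathcal C}\ell_i(\theta,u).\tag{1}$$

As in [1], its critical set is

$$\text{crit–}G_\Xi\overset{\rm def}{=}\Big\{\theta\in\Xi:\ 0\in\frac1M\sum_{i=1}^M\partial^Cg_i(\theta)+N_\Xi(\theta)\Big\},$$

where $\partial^C$ is the Clarke subdifferential and $N_\Xi$ is the normal cone. Given i.i.d. samples $u_1,\dots,u_N$ from a probability measure $\mu$ on $\mathcal C$, and $\tau>0$, the function $g_i$ is replaced by

$$g^i_{\tau,N}(\theta)\overset{\rm def}{=}\tau\log\Big(\frac1N\sum_{j=1}^Ne^{\ell_i(\theta,u_j)/\tau}\Big).\tag{2}$$

The task is to show that projected stochastic gradient descent (SGD) on these surrogates, with $\tau\to0$ and $N\to\infty$ along the iterations, clusters only in $\text{crit–}G_\Xi$ and makes the values of $G$ converge. The difficulty is that $G$ is nonsmooth and that the accumulated bias of the steps may be infinite.

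### 1.2 Contributions

1. We prove [1, Theorem 5.5] in full (Theorem 4.3). Beyond elementary analysis and the law of large numbers, the proof uses only the three standard propositions of Section 2.1. It invokes no result of [1], no stochastic approximation theorem and no Sard theorem.

2. We weaken the hypotheses. In [1], the parameters must satisfy $\tau_k\to0$ and $e^{\Delta/\tau_k}/\sqrt{N_k}\to0$, where $\Delta$ is the oscillation of the loss. We need only $\tau_k\to0$ and $N_k\to\infty$, at arbitrary rates. Any sampling measure of full support is allowed.

The other results of [1], including those on its two other algorithms, are not treated here.

### 1.3 Relation to prior work

The proof in [1] has three layers. The gradient of (2) is first compared with $\partial^Cg_i$, using weak limits of Gibbs measures, the subdifferential formula for a maximum, and a Monte Carlo bound. The projected iteration is then put in Robbins–Monro form, and the hypotheses of a convergence theorem based on differential inclusions [3] are checked. Finally, the descent and Sard hypotheses of that theorem come from the stratification theory of definable functions [3, 4].

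Le [5, Section 1.1] has pointed out that a uniform gradient estimate, of the kind used in the first layer, cannot hold in general for a nonsmooth limit (see Remark 3.3). Le proves graphical convergence of the gradients instead. Such a statement is suited to the continuous-time approach of [3, 6, 7, 8], but a repair along these lines keeps the other two layers. Related smoothing methods are studied in [9, 10]. There, criticality is obtained for limits of increasingly accurate approximate solutions, rather than for the whole sequence of SGD iterates.

Our proof draws on the discrete-time analysis of weakly convex problems. The computation behind Proposition 4.2 is that of Davis and Drusvyatskiy [11, Theorem 2.1]. It was combined with inexact inner maximization in [12]. Closest to our setting, [5, Proposition 2.4] uses the Moreau envelope for sampled entropic smoothing, with the error measured in function values. These results bound a stationarity measure on average or at a random iterate. Li and Milzarek [13] obtain almost sure convergence from the envelope, through recursions whose errors are summable.

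For errors that are not summable we use a level-crossing argument, which belongs to the approach of Nurminskii [14, 15, 16]. The last step, which exploits the slow motion of the iterates, is also of a classical type; see [17]. Proposition 3.1 is a sampled form of Laplace's principle. Proposition 4.1(ii) is an instance of the definable Sard theorem [4], which we prove by adapting the usual curve argument for smooth definable functions.

None of these techniques is claimed as new. The simplification comes from two choices. First, we compare (2) directly with the maximum, and never with the integral that it discretizes. Second, we give the envelope $\Phi$ exactly the curvature constant of the loss, and measure stationarity by the gap $G-\Phi$. This gap is then the drift in the descent inequality, and the description of its zero set yields the Sard property in a few lines. Neither differentiability of $\Phi$ nor uniqueness of proximal points is required, and the level-crossing argument involves only single iterations.

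### 1.4 Organization of the paper

Section 2 collects the tools and hypotheses. Section 3 gives the two properties of the smoothing that we need, and Section 4 contains the algorithm and its convergence theorem. All proofs are in Appendix A.

## 2 Preliminaries and assumptions

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[M]=\{1,\dots,M\}$, and $\mathfrak C((\theta_k)_{k\in\mathbb N})$ for the cluster set of a sequence. The projector $\mathrm P_\Xi$ onto a nonempty closed convex set $\Xi$ is $1$-Lipschitz and fixes the points of $\Xi$.

**Martingales** We use the convergence theorem for martingales bounded in $L^2$ [18, Section 5.4].

**Proposition 2.1.** *Let $(\mathcal F_k)$ be a filtration and let $\xi_k$ be real $\mathcal F_{k+1}$-measurable random variables. If $\sum_k\mathbb E[\xi_k^2]<\infty$ and $\mathbb E[\xi_k\mid\mathcal F_k]=0$ for all $k$, then $\sum_k\xi_k$ converges almost surely.*

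**Definability** Definable sets and maps are those of a fixed o-minimal structure on the real field, for instance the semialgebraic ones. The following are basic properties of such structures [19, Sections 2 and 4].

**Proposition 2.2.**

*(i) A set described by a first-order formula involving definable sets and maps is definable.*

*(ii) (Definable choice.) If $f:S\to\mathbb R$ is definable and $I\subset f(S)$ is an interval, there is a definable map $x:I\to S$ with $f(x(t))=t$ for all $t\in I$.*

*(iii) (Monotonicity theorem.) A definable map from an open interval to $\mathbb R^p$ is differentiable outside a finite set.*

**Fermat's rule** Nonsmooth calculus is needed only to translate our conclusion into the language of [1]; see [20, Sections 2.2–2.4].

**Proposition 2.3.** *Let $\Xi$ be closed and convex. Suppose that $f_1,\dots,f_M$ are Lipschitz and $q$ is continuously differentiable near $\theta\in\Xi$. If $\theta$ minimizes $q+\frac1M\sum_if_i$ over $\Xi$, then $0\in\nabla q(\theta)+\frac1M\sum_i\partial^Cf_i(\theta)+N_\Xi(\theta)$.*

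### 2.2 Main assumptions

**(H.a)** $\Xi$ is nonempty, convex and compact, $\mathcal C$ is compact, and $\mu$ is a Borel probability measure with support $\mathcal C$.

**(H.b)** For some open set $U\supset\Xi$, each $\ell_i$ is differentiable in $\theta$, and $\ell_i$ and $\nabla_\theta\ell_i$ are continuous on $U\times\mathcal C$. There is $L>0$ such that $\nabla_\theta\ell_i(\cdot,u)$ is $L$-Lipschitz on $\Xi$ for all $i\in[M]$ and $u\in\mathcal C$.

**(H.c)** $\Xi$, $\mathcal C$ and the restrictions of the $\ell_i$ to $\Xi\times\mathcal C$ are definable.

**(H.d)** The step-sizes $\gamma_k>0$, smoothing parameters $\tau_k>0$ and sample sizes $N_k\ge1$ are deterministic, with

$$\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty,\qquad\tau_k\to0,\qquad N_k\to\infty.$$

We denote by $D$ the diameter of $\Xi$ and set $K\overset{\rm def}{=}\max_i\max_{\Xi\times\mathcal C}\|\nabla_\theta\ell_i\|$. By (H.a)–(H.b), each $g_i$ is locally Lipschitz on $U$ and $K$-Lipschitz on $\Xi$.

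**Remark 2.4** (Comparison with the assumptions of [1])**.** The hypotheses of [1, Theorem 5.5] imply ours.

- In [1], $\mathcal C$ is a norm ball and $\mu$ is uniform on it, so (H.a) holds.
- (H.b), with $U=\mathbb R^p$, follows from their (H.2) and (H.5). As throughout [1], these are understood to hold at all perturbed points $z_i+u$.
- (H.c) follows from definability of the norm, the loss and $\Xi$. Since only bounded sets and graphs occur, their tame case is included.
- (H.d) follows from their (34) and (H.7), because $e^{\Delta/\tau_k}\ge1$.

Their assumption (H.3) is not used.

## 3 Entropic regularization

Differentiating (2) gives

$$\nabla g^i_{\tau,N}(\theta)=\sum_{j=1}^Nw_j\nabla_\theta\ell_i(\theta,u_j),\qquad w_j=\frac{e^{\ell_i(\theta,u_j)/\tau}}{\sum_{l=1}^Ne^{\ell_i(\theta,u_l)/\tau}}.\tag{3}$$

The weights are positive and sum to one. From (2) and (3) we have, on $\Xi$ and for all samples,

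$$\min_{\Xi\times\mathcal C}\ell_i\le g^i_{\tau,N}\le g_i\qquad\text{and}\qquad\|\nabla g^i_{\tau,N}\|\le K.\tag{4}$$

### 3.1 Consistency of the values

The approximation enters our analysis only through the deterministic quantities

$$G_k(\theta)\overset{\rm def}{=}\frac1M\sum_{i=1}^M\mathbb E\big[g^i_{\tau_k,N_k}(\theta)\big],\qquad e_k\overset{\rm def}{=}\sup_{\theta\in\Xi}\big(G(\theta)-G_k(\theta)\big)\ge0.$$

**Proposition 3.1.** *Under (H.a), (H.b) and (H.d), we have $e_k\to0$.*

This is proved in Appendix A.1. The reason is that a positive fraction of the samples are nearly maximizers.

### 3.2 A one-sided estimate for the gradient

**Lemma 3.2.** *Under (H.a)–(H.b), for all $\theta,y\in\Xi$, all $\tau>0$ and all $u_1,\dots,u_N\in\mathcal C$,*

$$\langle\nabla g^i_{\tau,N}(\theta),y-\theta\rangle\le g_i(y)+\frac L2\|y-\theta\|^2-g^i_{\tau,N}(\theta).\tag{5}$$

Appendix A.2 derives this from Jensen's inequality.

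**Remark 3.3.** Inequality (5) takes the place of [1, Theorem 4.8(iii)(a)], on which the proof of [1, Theorem 5.5] relies. That statement claims that

$$\sup_{\theta\in\Xi}\mathbb E\big[\operatorname{dist}\big(\nabla g^i_{\tau,N}(\theta),\partial^Cg_i(\theta)\big)\big]$$

tends to zero for suitable $\tau\to0$ and $N\to\infty$. The following example shows that it is false, in line with the objection raised in [5].

Take $M=1$, $\Xi=\mathcal C=[-1,1]$, $\mu$ uniform and $\ell_1(\theta,u)=(\theta+u)^2/2$. For $\theta>0$ we have $\partial^Cg_1(\theta)=\{\theta+1\}$, so the distance equals $1-\sum_jw_ju_j$. The expectation of $\sum_jw_ju_j$ is continuous in $\theta$, and it vanishes at $\theta=0$ by symmetry. Hence the supremum is at least $1$ for every $\tau$ and $N$.

## 4 Robust optimization via projected SGD

The method under study is [1, Algorithm 3].

> **Algorithm 1:** Projected SGD with smoothing.
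>
> **Input:** $(\gamma_k,\tau_k,N_k)_{k\in\mathbb N}$, batch sizes $b_k\in[M]$, and $\theta_0\in\Xi$.
>
> **For** $k=0,1,\dots$
>
> 1. Draw a uniformly random subset $B_k\subset[M]$ of size $b_k$, and samples $u_1,\dots,u_{N_k}\sim\mu$, independently of each other and of the past.
> 2. Set $d_k=\frac1{b_k}\sum_{i\in B_k}\nabla g^i_{\tau_k,N_k}(\theta_k)$.
> 3. Set $\theta_{k+1}=\mathrm P_\Xi(\theta_k-\gamma_kd_k)$.

An initial point outside $\Xi$ is covered by starting the analysis at $k=1$. We let $\mathcal F_k$ be the $\sigma$-algebra generated by $\theta_0$ and the draws made before iteration $k$.

### 4.1 The envelope and its contact set

For $\theta\in\Xi$, define the Moreau envelope and the gap by

$$\Phi(\theta)\overset{\rm def}{=}\min_{y\in\Xi}\Big\{G(y)+\frac L2\|y-\theta\|^2\Big\},\qquad R(\theta)\overset{\rm def}{=}G(\theta)-\Phi(\theta).$$

The choice $y=\theta$ shows that $R\ge0$. As a minimum of $LD$-Lipschitz functions, $\Phi$ is $LD$-Lipschitz on $\Xi$. Thus $\Phi$ and $R$ are both $\Lambda$-Lipschitz, where $\Lambda\overset{\rm def}{=}K+LD$. The set where the envelope touches $G$ is

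$$S\overset{\rm def}{=}\{\theta\in\Xi:R(\theta)=0\}=\Big\{\theta\in\Xi:\ G(\theta)\le G(y)+\frac L2\|y-\theta\|^2\ \text{ for all }y\in\Xi\Big\}.\tag{6}$$

**Proposition 4.1.** *Assume (H.a)–(H.b).*

*(i) $S\subset\text{crit–}G_\Xi$.*

*(ii) If (H.c) also holds, then $G(S)$ contains no nonempty open interval.*

Both claims are deduced from (6) in Appendix A.3.

### 4.2 Descent and convergence

**Proposition 4.2.** *Assume (H.a)–(H.b) and set $\eta_k\overset{\rm def}{=}e_k+K^2\gamma_k/2$. The iterates of Algorithm 1 satisfy, almost surely,*

$$\mathbb E[\Phi(\theta_{k+1})\mid\mathcal F_k]\le\Phi(\theta_k)+L\gamma_k\big(\eta_k-R(\theta_k)\big).\tag{7}$$

The computation is in Appendix A.4. The envelope therefore decreases in conditional mean whenever the gap exceeds $\eta_k$, a threshold that tends to zero by Proposition 3.1. This leads to the main result, which contains [1, Theorem 5.5] by Remark 2.4.

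**Theorem 4.3.** *Assume (H.a)–(H.d), and let $(\theta_k)_{k\in\mathbb N}$ be generated by Algorithm 1. With probability one:*

*(i) $\emptyset\ne\mathfrak C((\theta_k)_{k\in\mathbb N})\subset\text{crit–}G_\Xi$;*

*(ii) the sequence $(G(\theta_k))_{k\in\mathbb N}$ converges, and $G$ equals its limit at every point of $\mathfrak C((\theta_k)_{k\in\mathbb N})$.*

The proof is given in Appendix A.5.

**Remark 4.4.** Definability is used only through Proposition 4.1(ii), in Step 2 of the proof. It can be dropped when $\sum_k\gamma_ke_k<\infty$. In that case, by (10), the increments of the bounded sequence $(a_k)$ have summable positive parts, and Step 2 is immediate.

## 5 Conclusion

The convergence theorem of [1] follows from the consistency of the smoothed values and one descent inequality. No relation between $\tau_k$ and $N_k$ is required. Like the original theorem, the result is asymptotic. It does not remove the cost of sampling in high dimension, which affects how fast $e_k$ tends to zero.

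## A Proofs

### A.1 Proof of Proposition 3.1

Since $G_k$ depends only on the law of the samples, we may compute it from the first $N_k$ terms of a single i.i.d. sequence $(u_j)_{j\ge1}$. Fix $i\in[M]$, $\theta\in\Xi$ and $\delta>0$. The set

$$A=\{u\in\mathcal C:\ \ell_i(\theta,u)>g_i(\theta)-\delta\}$$

is nonempty and open in $\mathcal C$, so $\mu(A)>0$. By the strong law of large numbers, the fraction $q_k$ of $u_1,\dots,u_{N_k}$ lying in $A$ tends to $\mu(A)$ almost surely. Keeping only these samples in (2) gives, as soon as $q_k>0$,

$$g_i(\theta)-\delta+\tau_k\log q_k\le g^i_{\tau_k,N_k}(\theta)\le g_i(\theta).$$

Here $\tau_k\log q_k\to0$ almost surely. Taking $\delta=1,\frac12,\frac13,\dots$ shows that $g^i_{\tau_k,N_k}(\theta)\to g_i(\theta)$ almost surely. By (4) and dominated convergence, $G_k(\theta)\to G(\theta)$. Again by (4), all the $G_k$ are $K$-Lipschitz on the compact set $\Xi$, so the convergence is uniform. ∎

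### A.2 Proof of Lemma 3.2

Let $w_j$ be the weights (3) at $\theta$. Using Jensen's inequality, and then the $L$-Lipschitz continuity of $\nabla_\theta\ell_i(\cdot,u_j)$ on the segment $[\theta,y]\subset\Xi$, we get

$$\begin{aligned}
g^i_{\tau,N}(y)-g^i_{\tau,N}(\theta)&=\tau\log\sum_jw_j\,e^{(\ell_i(y,u_j)-\ell_i(\theta,u_j))/\tau}\\
&\ge\sum_jw_j\big(\ell_i(y,u_j)-\ell_i(\theta,u_j)\big)\\
&\ge\langle\nabla g^i_{\tau,N}(\theta),y-\theta\rangle-\frac L2\|y-\theta\|^2.
\end{aligned}$$

Since $g^i_{\tau,N}(y)\le g_i(y)$, this gives (5). ∎

### A.3 Proof of Proposition 4.1

(i) By (6), a point $\theta\in S$ minimizes $G+\frac L2\|\cdot-\theta\|^2$ over $\Xi$. The quadratic term has zero gradient at $\theta$, so Proposition 2.3 gives $\theta\in\text{crit–}G_\Xi$.

(ii) By (1), (6) and Proposition 2.2(i), the function $G|_\Xi$ and the set $S$ are definable. Suppose that $G(S)$ contains a nonempty open interval $I$. By Proposition 2.2(ii)–(iii), there is a map $x:I\to S$ with $G\circ x=\mathrm{id}_I$ that is differentiable at some $t\in I$. Apply (6) with $\theta=x(t+h)$ and $y=x(t)$. As $h\to0^+$,

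$$h=G(x(t+h))-G(x(t))\le\frac L2\|x(t+h)-x(t)\|^2=O(h^2),$$

which is impossible. ∎

### A.4 Proof of Proposition 4.2

The draws of iteration $k$ are independent of $\mathcal F_k$. The conditional expectation is therefore obtained by fixing $\theta_k=\theta\in\Xi$ and averaging over these draws. Let $y$ be any point attaining the minimum that defines $\Phi(\theta)$. Since $\mathrm P_\Xi$ is $1$-Lipschitz and fixes $y$, and $\|d_k\|\le K$ by (4),

$$\Phi(\theta_{k+1})\le G(y)+\frac L2\|y-\theta+\gamma_kd_k\|^2\le\Phi(\theta)+L\gamma_k\langle d_k,y-\theta\rangle+\frac L2K^2\gamma_k^2.\tag{8}$$

The batch is uniform and independent of the samples, so $\mathbb E[d_k]=\frac1M\sum_i\mathbb E[\nabla g^i_{\tau_k,N_k}(\theta)]$. Averaging (5) over $i$ and over the samples then yields

$$\langle\mathbb E[d_k],y-\theta\rangle\le G(y)+\frac L2\|y-\theta\|^2-G_k(\theta)=\Phi(\theta)-G_k(\theta)\le e_k-R(\theta).$$

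Taking expectations in (8) gives (7). ∎

### A.5 Proof of Theorem 4.3

We have $\gamma_k\to0$ by (H.d), and hence $\eta_k\to0$ by Proposition 3.1. Since $\mathrm P_\Xi$ fixes $\theta_k$, we also have

$$\|\theta_{k+1}-\theta_k\|\le\gamma_k\|d_k\|\le K\gamma_k.\tag{9}$$

*Step 1: removing the noise.* Let $\xi_k=\Phi(\theta_{k+1})-\mathbb E[\Phi(\theta_{k+1})\mid\mathcal F_k]$. By (9), both terms of this difference lie within $\Lambda K\gamma_k$ of $\Phi(\theta_k)$, so $|\xi_k|\le2\Lambda K\gamma_k$. By Proposition 2.1, $\sum_k\xi_k$ converges almost surely.

Fix an outcome for which this series converges and (7) holds for all $k$. The rest of the proof is deterministic. Set

$$a_k=\Phi(\theta_k)+\sum_{j\ge k}\xi_j.$$

Then $a_k-\Phi(\theta_k)\to0$, so $(a_k)$ is bounded, and (7) becomes

$$a_{k+1}-a_k\le L\gamma_k\big(\eta_k-R(\theta_k)\big).\tag{10}$$

*Step 2: $(a_k)$ converges.* Suppose not, and take any $c$ with $\liminf a_k<c<\limsup a_k$. There are infinitely many $k$ with $a_k\le c<a_{k+1}$. For these $k$, inequality (10) and $R\ge0$ give

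$$0\le R(\theta_k)<\eta_k\qquad\text{and}\qquad0\le c-a_k\le L\gamma_k\eta_k.$$

Thus $R(\theta_k)\to0$ and $\Phi(\theta_k)\to c$ along these indices. By compactness, the corresponding iterates have a cluster point $\bar\theta\in\Xi$. By continuity, $\bar\theta\in S$ and $G(\bar\theta)=\Phi(\bar\theta)=c$. Hence $G(S)$ contains the whole interval $]\liminf a_k,\limsup a_k[$, contradicting Proposition 4.1(ii).

*Step 3: $R(\theta_k)\to0$.* Fix $T>0$. For each $n$, let $n'>n$ be the first index such that $s\overset{\rm def}{=}\sum_{k=n}^{n'-1}\gamma_k\ge T$. It exists because $\sum_k\gamma_k=\infty$. For $n\le k<n'$, (9) gives $\|\theta_k-\theta_n\|\le KT$, and so $R(\theta_k)\ge R(\theta_n)-\Lambda KT$. Summing (10) over these $k$ and dividing by $Ls\ge LT$, we obtain

$$R(\theta_n)\le\Lambda KT+\sup_{k\ge n}\eta_k+\frac{|a_n-a_{n'}|}{LT}.$$

The last two terms tend to zero as $n\to\infty$, the last one by Step 2. Hence $\limsup_nR(\theta_n)\le\Lambda KT$. Since $T>0$ is arbitrary, $R(\theta_n)\to0$.

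*Conclusion.* The cluster set is nonempty because $\Xi$ is compact. By Step 3 and the continuity of $R$ it lies in $S$, and hence in $\text{crit–}G_\Xi$ by Proposition 4.1(i). By Steps 2 and 3, $G(\theta_k)=\Phi(\theta_k)+R(\theta_k)$ converges to $\lim_ka_k$. By continuity, $G$ takes this value at every cluster point. ∎
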